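# Terrain-Invariant Hybrid Zero Dynamics: Exact Reduced-Order Models for Planar Walking on Slightly Uneven Ground

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero dynamics manifold gives an exact reduced-order model (ROM) of walking only if impacts map it into itself, and this is normally arranged for one ground height. We ask whether a single manifold, with no clock, memory or terrain measurement, can be invariant for a whole interval of heights. We show that it can, on a sufficiently small interval, for planar bipeds with one degree of underactuation and no bounds on torques or contact forces. Holonomic constraints succeed only if the touchdown velocity is an eigenvector of the impact matrix. Momentum-dependent constraints succeed arbitrarily close to every forward gait with transversal touchdown and lift-off for which an explicit $2\times2$ determinant is nonzero. The resulting scalar ROM is exact, takes the ground height as an input, and can be made stable. Small tracking errors of the full-order model then decay to zero on every sufficiently small terrain sequence. The determinant is generically nonzero for five-link walkers whose torso mass center is off the hip. A two-link example shows that momentum dependence can be indispensable.

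## I. Introduction

Walking controllers are commonly organized in layers. A reduced-order model (ROM), such as an inverted pendulum [1], [2], selects the footsteps, and a joint controller makes the full-order model (FOM) follow. The hybrid zero dynamics (HZD) framework [3], [4] explains when such a reduction is exact. Building on zero dynamics policies [5], Esteban, Cohen, Ghansah and Ames [6] connect the two approaches through a manifold $\eta=\psi(z)$ that assigns the actuated state $\eta$ to the unactuated state $z$. Their stability theorem needs this manifold to survive impacts, for which their Lemma 2 gives the condition

$$\Delta_\eta(\psi(z),z)=\psi\big(\Delta_z(\psi(z),z)\big).\tag{1}$$

On level ground, (1) is needed only at those $z$ where the foot lands. In [6] it is written for all $z$. The rigid impact law makes sense at every configuration, so the stronger requirement has a physical meaning. If (1) holds on an open set, the robot stays on the manifold even when the ground arrives earlier or later than expected. *Can (1) hold on an open set?*

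Earlier work treats uncertain impacts in other ways. Morris and Grizzle [7] recover invariance by resetting constraint parameters after each impact, which adds states to the controller. Manchester and Umenberger [8] plan over a library of constraints using knowledge of the terrain. Yang and Posa [9] remove impact-sensitive directions from the tracking error, and Tucker and Ames [10] bound the effect of an uncertain ground height through input-to-state stability (ISS). Closest to this paper are the momentum-dependent, or nonholonomic, virtual constraints of Griffin and Grizzle [11]. Horn et al. made such constraints hybrid invariant on level ground [12] and optimized them numerically for variable inclines [13]. To our knowledge, these works do not establish exact invariance of a fixed two-dimensional manifold for a continuum of heights.

In this paper, we answer the question for planar robots, near gaits that move forward and have transversal touchdown and lift-off. We call the property *terrain invariance*. We first show that holonomic constraints can have it only at an eigenvector of the impact matrix. Away from eigenvectors, it forces an identity between the foot placement gain, the step-to-step multiplier and the sensitivity to terrain (Sec. III-A). The main result (Theorem 2) constructs terrain-invariant manifolds near every such gait that satisfies one determinant condition, by solving a partial differential equation. If the impact matrix is also invertible, the gait that a manifold contains determines it to all orders at touchdown (Sec. III-C). A stable ROM then gives asymptotically exact tracking by the FOM despite small unknown height changes (Sec. III-D). We verify the determinant condition for five-link and two-link walkers in Sec. IV.

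Compared with an ISS estimate, our bound on the tracking error has no terrain term. The limitation is that the construction is local, and we give no numerical lower bound on the range of heights. It also changes the accelerations of the gait near impact. As in [6], torque and contact-force limits are not modeled.

## II. Preliminaries

**Notation:** Smooth means $C^\infty$. Subscripts such as $\varphi_\theta$ denote partial derivatives, and a prime denotes a derivative or Jacobian. We write $Xf$ for the derivative of $f$ along a vector field $X$, $\mathrm d$ for the exterior derivative, and $\varphi^*$ for pullback.

### A. Full-Order Models on Uneven Ground

We use the standard planar biped with point feet, identical legs and rigid plastic impacts [4]. Its configuration is $q=(\theta,q_a)\in\mathbb R^n$. The joint angles $q_a$ are actuated, and increasing $\theta=Nq$, where $N=[1\ \ 0]$, rotates the robot clockwise about the stance foot. The continuous dynamics are

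$$D(q)\ddot q+H(q,\dot q)=Bu,\qquad B=\begin{bmatrix}0\\ \mathrm{Id}\end{bmatrix},\quad u\in\mathbb R^{n-1}.$$

With $\sigma(q)=ND(q)$, the angular momentum about the stance foot is $L=\sigma(q)\dot q$. A smooth curve is a trajectory for some input exactly when

$$\dot L=\tau(q),\tag{2}$$

where $\tau$ is the moment of gravity about that foot. As in [6], we set $z=(\theta,L)$ and $\eta=(q_a,\dot q_a)$.

Let $(\ell(q),h(q))$ be the horizontal and vertical position of the swing foot relative to the stance foot. If the next foothold has relative height $d$, the switching surface and reset map are

$$\mathcal S_d=\{h=d,\ \dot h<0,\ \ell>\ell_0\},\qquad \Delta(q,v)=(Rq,\ RA(q)v).$$

Here $\ell_0\ge0$ is a fixed threshold and $A$ is the *impact matrix*. The linear involution $R$ exchanges the legs, so it reverses the signs of $\ell$ and $h$. The map $\Delta$ does not depend on $d$. All these data are real analytic, and $\sigma$ and $A$ do not depend on $\theta$.

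**Definition 1.** A *gait* is a smooth trajectory $x^*(t)=(q(t),\dot q(t))$, $t\in[0,T]$, such that:

- (G1) $x^*(T)\in\mathcal S_0$ and $x^*(0)=\Delta(x^*(T))$;
- (G2) $\dot\theta>0$ and $L>0$ on $[0,T]$;
- (G3) $\dot h(0)>0$, and $x^*(t)\notin\{h=0,\ \dot h\le0,\ \ell\ge\ell_0\}$ for $t<T$.

We denote the initial and final values of $z$ by $z^+$ and $z^-$, and those of $\theta$ by $\theta^+$ and $\theta^-$. A gait can be written as $q=\varphi_0(\theta)$, $L=L_0(\theta)$. With $\delta=L_0(\theta^+)/L_0(\theta^-)$, equation (2) gives the classical relations [3]

$$L_0L_0'=\tau\sigma\varphi_0',\qquad \tfrac12(1-\delta^2)L_0(\theta^-)^2=\int_{\theta^+}^{\theta^-}\tau\sigma\varphi_0'\,\mathrm d\theta .\tag{3}$$

The ratio $\delta$ depends only on the final point and direction of the path. Conversely, take a path with $\sigma\varphi_0'>0$ whose end points and end directions are matched by $\Delta$. If $\delta\neq1$, then (3) determines a periodic motion along it, provided that the resulting $L_0^2$ stays positive.

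### B. Zero Dynamics Manifolds

**Definition 2.** A *regular constraint* is a smooth map $\varphi(z)=(\theta,\psi_1(z))$ on an open set $\mathcal Z\subset\mathbb R^2$ with $I:=\sigma(\varphi)\varphi_\theta>0$. It is *holonomic* if it does not depend on $L$.

The equations $\sigma(\varphi)\varphi'\omega=L$ and $\omega_2=\tau(\varphi)$ have the unique solution

$$\omega=(E/I,\ \tau),\qquad E:=L-\tau\sigma\varphi_L .\tag{4}$$

Put $\iota(z)=(\varphi,\varphi'\omega)$ and $\mathcal M=\iota(\mathcal Z)$. This is the graph $\eta=\psi(z)$ with $\psi=(\psi_1,\psi_1'\omega)$.

The output $y=q_a-\psi_1(z)$ has relative degree two near $\mathcal M$, as in [11]. Indeed,
$$\dot y=[-\partial_\theta\psi_1\ \ \mathrm{Id}]\,\dot q-\tau\,\partial_L\psi_1 .$$
The kernel of the matrix in brackets is spanned by $\varphi_\theta$, which is transverse to $\ker\sigma=\operatorname{im}D^{-1}B$. For the same reason, $z$ and $e=(y,\dot y)$ are coordinates near $\mathcal M=\{e=0\}$. We use the static feedback that imposes

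$$\ddot y=-2K\dot y-K^2y,\qquad K>0.\tag{5}$$

It keeps $\mathcal M$ invariant between impacts, with zero dynamics $\dot z=\omega(z)$. The vector field $\omega$ is annihilated by the one-form

$$\Theta:=L\,\mathrm dL-\varphi^*(\tau\sigma\,\mathrm dq)=E\,\mathrm dL-\tau I\,\mathrm d\theta .\tag{6}$$

### C. Analytic Initial Value Problems

We use the Cauchy–Kovalevskaya theorem in the following form [14, Ch. I, §7]. Let the vector-valued function $U_0$ be real analytic near $0$, and let $F$ be real analytic near $(U_0(0),U_0'(0))$. Then the system $U_t=F(U,U_r)$ with $U|_{t=0}=U_0(r)$ has a real analytic solution near $(t,r)=(0,0)$.

## III. From Hybrid Invariance to Terrain Invariance

### A. Necessary Conditions

**Definition 3.** Let the manifold $\mathcal M$ of a regular constraint contain a gait. It is *terrain invariant* along that gait if $\Delta(\iota(z))\in\mathcal M$ for every $z$ in a neighborhood of $z^-$ in $\mathbb R^2$.

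This is (1) on an open set. It gives a smooth map $\Delta_0$ with $\Delta\circ\iota=\iota\circ\Delta_0$. Fix $\theta_m\in(\theta^+,\theta^-)$, and label each nearby solution of the zero dynamics by the value $\rho$ of $L^2/2$ at $\theta=\theta_m$. Walking on $\mathcal M$ over small heights $d_k$ is then described exactly by a scalar ROM,

$$\rho_{k+1}=\Omega(\rho_k,d_k).\tag{7}$$

The map $\Omega$ is smooth near $(\rho^*,0)$, where $\rho^*$ is the label of the gait.

Write $x^*(T)=(q^-,v^-)$ and $v^+=A(q^-)v^-$. By (G1) and (G3), both $h'v^-$ and $h'v^+$ are negative. The vector

$$a:=\frac{v^-}{h'v^-}-\frac{v^+}{h'v^+}\tag{8}$$

measures the change of direction caused by the impact. It vanishes exactly when $v^-$ is an eigenvector of $A(q^-)$, and the eigenvalue is then positive.

**Theorem 1.** *Let $\mathcal M$ be terrain invariant along a gait, and let $Q(\rho,d)$ be the landing configuration. At $(\rho^*,0)$:*

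1. *If the constraint is holonomic, then $a=0$.*
2. *If $a\ne0$, then $\Omega_d\neq0$ and*
$$Q_\rho=\frac{\Omega_\rho}{\Omega_d}\,a.\tag{9}$$
3. *If $A(q^-)$ is invertible, then $\Omega_\rho\ne0$.*

*Proof.* Since $\dot h\neq0$ at both ends of the gait, $(\rho,h)$ are coordinates near $z^-$ and near $z^+$. In these coordinates, $\Delta_0(\rho,d)=(\Omega(\rho,d),-d)$. Let $P(\rho,h)$ be the configuration near $z^+$. Terrain invariance gives
$$P(\Omega(\rho,d),-d)=RQ(\rho,d).$$
Along the gait, $Q_d=v^-/(h'v^-)$ and $P_h=-Rv^+/(h'v^+)$. Differentiating in $d$ and in $\rho$ therefore yields
$$P_\rho\,\Omega_d=Ra,\qquad P_\rho\,\Omega_\rho=RQ_\rho .$$
This proves 2). It also proves 1), because $P_\rho=0$ for a holonomic constraint. If $A(q^-)$ is invertible, then $\Delta$ is a local diffeomorphism. Hence so is $\Delta_0$, which proves 3). ∎

Condition 1) is restrictive. No impulse occurs when the swing foot is at rest, so $A-\mathrm{Id}$ has rank at most two. All eigenvectors with eigenvalue other than $1$ thus lie in one plane.

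Identity (9) fixes the direction in which the landing posture responds to a speed error. In particular, the foot placement gain satisfies

$$\frac{\partial\ell}{\partial\rho}\,\Omega_d=\Omega_\rho\left(\frac{\dot\ell(T)}{\dot h(T)}-\frac{\dot\ell(0)}{\dot h(0)}\right).$$

When the right side is fixed and nonzero, a smaller gain means a proportionally larger sensitivity to terrain.

### B. Existence

To treat both sides of the impact together, put $(\sigma^-,\tau^-,N^-)=(\sigma,\tau,N)$ and

$$\sigma^+(q)=\sigma(Rq)R,\qquad \tau^+(q)=\tau(Rq),\qquad N^+=NR .$$

Define

$$C(q)=\begin{bmatrix}\sigma^-(q)\\ \sigma^+(q)A(q)\end{bmatrix},\qquad \chi(q,v)=\det\big(C(q)\,[\,v\ \ A(q)v\,]\big).\tag{10}$$

The entries of $Cv$ are the angular momenta before and after impact. We call a gait *nonresonant* if $\chi(q^-,v^-)\neq0$. In that case $V=[v^-\ \ v^+]$ has rank two, so $a\ne0$ and no holonomic constraint is terrain invariant along it. We also need two constants, evaluated at $q^-$:

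$$c^\pm=\tau^\pm\sigma^\pm\Big(a-\frac{N^\pm a}{N^\pm v^\pm}\,v^\pm\Big).$$

The main result shows that terrain-invariant manifolds exist, and that the linear part of their ROM can be chosen to any accuracy within an explicit open set.

**Theorem 2.** *Let $x^*$ be a nonresonant gait, and let $\lambda\notin\{0,1\}$ and $\beta\neq0$ satisfy*

$$1+\lambda c^-/\beta>0,\qquad 1+c^+/\beta>0.\tag{11}$$

*For every small $\epsilon>0$ there is a regular constraint whose manifold contains a gait $x^\epsilon$ and is terrain invariant along it. As $\epsilon\to0$, the orbit of $x^\epsilon$ converges to that of $x^*$ in Hausdorff distance in the state space, and $(\Omega_\rho,\Omega_d)$ at the fixed point converges to $(\lambda,\beta)$.*

Condition (11) holds whenever $|\beta|>\max(|\lambda c^-|,|c^+|)$, so every nonzero stable multiplier can be approximated. The proof rests on two lemmas. The first solves the problem near the impact, and the second extends the solution along the step.

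An *impact pair* for a gait consists of regular constraints $\varphi^\pm$ defined near $z^\pm$ and a smooth map $\Delta_0$ such that
$$\iota^-(z^-)=x^*(T),\qquad \Delta_0(z^-)=z^+,\qquad \Delta\circ\iota^-=\iota^+\circ\Delta_0 .$$
The forms $\Theta^-$ and $\mathrm dh$ are independent near $z^-$, because $\Theta^-\neq0$ annihilates $\omega$ and $\mathrm dh$ does not. There are therefore unique smooth functions $\tilde\lambda,\tilde\beta$ with

$$\Delta_0^*\Theta^+=\tilde\lambda\,\Theta^-+\tilde\beta\,\mathrm dh.\tag{12}$$

Their values at $z^-$ are the *coefficients* of the pair.

**Lemma 1.** *Under the hypotheses of Theorem 2, the gait has a real analytic impact pair with coefficients $(\lambda,\beta)$.*

*Proof.* We construct one surface that carries both the motion before impact and the motion after it. We seek functions $q,L^-,L^+$ of $(t,r)$ and vector fields $X^\pm$ such that

$$X^+q=A(q)X^-q,\qquad C(q)X^-q=\begin{bmatrix}L^-\\L^+\end{bmatrix},\qquad X^\pm L^\pm=\tau^\pm(q).\tag{13}$$

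*Step 1: solving (13).* Take $X^-=\partial_t$ and $X^+=\mu\,\partial_t+\nu\,\partial_r$, with $\mu,\nu$ unknown. With $v=q_t$ and $p=q_r$, the first two equations become

$$(A(q)-\mu)v-\nu p=0,\qquad C(q)v=(L^-,L^+)^\top.\tag{14}$$

These are $n+2$ equations for $(v,\mu,\nu)$. For any $\mu_0$, they are solved by $(v^-,\mu_0,1)$ when
$$q=q^-,\qquad p=p_0:=v^+-\mu_0v^-,\qquad L^\pm=\sigma^\pm v^\pm .$$
For large $\mu_0$, their Jacobian determinant at this point is

$$\det\begin{bmatrix}A-\mu_0&-v^-&-p_0\\ C&0&0\end{bmatrix}=\det(A-\mu_0)\,\det\big(C(A-\mu_0)^{-1}V\big).$$

As $\mu_0\to\infty$, we have $\mu_0^2\det(C(A-\mu_0)^{-1}V)\to\det(CV)\neq0$. Fix $\mu_0>0$ for which the Jacobian is invertible. The implicit function theorem then expresses $(v,\mu,\nu)$ as analytic functions of $(q,q_r,L^-,L^+)$, and (13) reduces to

$$q_t=v,\qquad L^-_t=\tau^-(q),\qquad L^+_t=\frac{\tau^+(q)-\nu L^+_r}{\mu}.$$

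By Sec. II-C, for any $k^\pm\in\mathbb R$ this system has an analytic solution with
$$q=q^-+rp_0,\qquad L^\pm=\sigma^\pm v^\pm+rk^\pm\qquad\text{at }t=0.$$

*Step 2: choosing the coefficients.* On this surface put $\Theta^\pm=L^\pm\mathrm dL^\pm-\tau^\pm\sigma^\pm\mathrm dq$. By (13), $\Theta^\pm(X^\pm)=0$. At the origin, let
$$W=\frac{X^-}{h'v^-}-\frac{X^+}{h'v^+},$$
so that $Wq=a$ and $\mathrm dh(W)=0$.

Since $X^+=\mu_0X^-+\partial_r$ there, $\Theta^\pm(W)$ is a fixed nonzero multiple of $\Theta^\pm(\partial_r)=L^\pm k^\pm-\tau^\pm\sigma^\pm p_0$. As $L^\pm>0$, we can choose $k^\pm$ so that
$$\Theta^-(W)=\beta/\lambda,\qquad \Theta^+(W)=\beta .$$
The second equality gives $\Theta^+(X^-)=\beta\,h'v^-$. Evaluating on the basis $(X^-,W)$ now shows that $\Theta^+=\lambda\Theta^-+\beta\,\mathrm dh$ at the origin.

*Step 3: recovering the constraints.* At the origin, (13) and the definition of $c^\pm$ give

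$$(\sigma^\pm\mathrm dq\wedge\mathrm dL^\pm)(X^\pm,W)=\Theta^\pm(W),$$
$$(N^\pm\mathrm dq\wedge\mathrm dL^\pm)(X^\pm,W)=\frac{N^\pm v^\pm}{L^\pm}\big(\Theta^\pm(W)+c^\pm\big).$$

By (G2) and (11), these two numbers are nonzero and have the same sign. Thus $Z^\pm=(N^\pm q,L^\pm)$ are local diffeomorphisms. Set
$$\varphi^-=q\circ(Z^-)^{-1},\qquad \varphi^+=Rq\circ(Z^+)^{-1},\qquad \Delta_0=Z^+\circ(Z^-)^{-1}.$$
The value of $I$ for $\varphi^\pm$ at $z^\pm$ is the ratio of the two numbers above, so both constraints are regular on small enough neighborhoods.

By (13) and the uniqueness in (4), $Z^\pm$ carries $X^\pm$ to the zero dynamics of $\varphi^\pm$. Consequently,
$$\iota^-\circ Z^-=(q,X^-q),\qquad \iota^+\circ Z^+=(Rq,RX^+q)=\Delta(q,X^-q).$$
This is an impact pair. The forms (6) pull back to those of Step 2, so its coefficients are $(\lambda,\beta)$. ∎

**Lemma 2.** *If a gait has an impact pair with coefficients $(\lambda,\beta)$ and $\lambda\neq1$, then the conclusion of Theorem 2 holds for it. The constraints can be taken holonomic if the pair is holonomic.*

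*Proof.* Constants in $O(\cdot)$ are independent of $\epsilon$.

*Step 1: gluing.* Extend $\varphi_0$ smoothly beyond $[\theta^+,\theta^-]$, and extend $L_0$ by the first equation of (3). Put $s=L-L_0(\theta)$, and let $\nabla=\partial_\theta+L_0'\partial_L$ be the derivative at fixed $s$. Let $b:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. On the strip
$$\theta^+-\epsilon<\theta<\theta^-+\epsilon,\qquad |s|<\epsilon^{3/2},$$
define
$$\varphi=\varphi_0+\sum_\pm b\Big(\frac{\theta-\theta^\pm}{\epsilon}\Big)(\varphi^\pm-\varphi_0).$$

Call the parts $|\theta-\theta^\pm|\le2\epsilon$ of the strip the *windows*. The pair contains the end states of the gait, so $\varphi^\pm-\varphi_0$ and $\nabla(\varphi^\pm-\varphi_0)$ vanish at $z^\pm$. In the windows we obtain

$$\varphi=\varphi_0+O(|s|+\epsilon^2),\qquad \nabla\varphi=\varphi_0'+O(\epsilon+|s|/\epsilon),\tag{15}$$
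$$\varphi_L=b\,\varphi^\pm_L,\qquad \varphi_\theta=(1-b)\varphi_0'+b\,\varphi^\pm_\theta+O(\epsilon^{1/2}).$$

Up to $O(\epsilon^{1/2})$, the functions $I$ and $E$ are therefore convex combinations of their values at $z^\pm$ for $\varphi_0$ and for $\varphi^\pm$. Those values are positive, by regularity, (G2) and $E=I\dot\theta$. Hence $I$ and $E$ have a positive lower bound on the strip, and $\varphi'$ is bounded, uniformly in $\epsilon$.

*Step 2: solutions stay near the gait.* By (6), solutions satisfy
$$E\,\frac{\mathrm ds}{\mathrm d\theta}=\tau\sigma\nabla\varphi-LL_0'.$$
By (3) and (15), the right side is $O(\epsilon+|s|/\epsilon)$ in the windows and $O(|s|)$ elsewhere. The windows have length $O(\epsilon)$, so Gronwall's inequality gives

$$|s(\theta_2)|=O\big(|s(\theta_1)|+\epsilon^2\big)\tag{16}$$

for any two points of a solution in the strip.

Moreover, $\mathrm dq/\mathrm d\theta=\varphi_0'+O(\epsilon^{1/2})$ and $\sigma\dot q=L$. Thus $\iota(z)$ lies within $O(\epsilon^{1/2})$ of the extended gait at the same $\theta$. By (G3), for small $d$ a solution can meet $\mathcal S_d$ only near $\theta^-$, where $h$ strictly decreases.

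*Step 3: the return map.* Let $\bar\rho$ be the label of $x^*$, and suppose that $\xi:=|\rho-\bar\rho|+|d|\le\epsilon^{7/4}$. By (16), the solution labeled $\rho$ crosses the whole strip. For $|\theta-\theta^-|<\epsilon$ it satisfies
$$h=h_1(\theta-\theta^-)+O(\xi+\epsilon^2),$$
with a constant $h_1<0$. It therefore lands at $z^-+O(\xi+\epsilon^2)$, and $\Delta_0$ maps this point to $z^++O(\xi+\epsilon^2)$.

These two points are interior to the regions where $\varphi=\varphi^-$ and $\varphi=\varphi^+$, respectively. Hence $\Delta\circ\iota=\iota\circ\Delta_0$ near the landing point. Applying (16) again shows that $\Omega(\rho,d)$ is defined and that $\Omega(\bar\rho,0)=\bar\rho+O(\epsilon^2)$.

*Step 4: its derivatives.* Write the solutions as $L(\theta;\rho)$ and put $w=\partial L/\partial\rho$. The variational equation of $\mathrm dL/\mathrm d\theta=\tau I/E$ and (6) give

$$\frac{\mathrm d(Ew)}{\mathrm d\theta}=\big(E_\theta+(\tau I)_L\big)w=-\,\mathrm d(\tau\sigma\,\mathrm dq)(\varphi_\theta,\varphi_L)\,w .$$

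The last coefficient involves only first derivatives of $\varphi$. It is bounded, and it vanishes outside the windows. Since $Ew=1$ at $\theta_m$, we get $Ew=1+O(\epsilon)$ throughout.

Viewed as a function of $z$, the label therefore satisfies $\mathrm d\rho=\Theta/(Ew)=(1+O(\epsilon))\Theta$. With (12), this yields
$$\Omega_\rho=\lambda+O(\epsilon),\qquad \Omega_d=\beta+O(\epsilon),$$
uniformly for $\xi\le\epsilon^{7/4}$. As $\lambda\ne1$, the intermediate value theorem gives a fixed point $\rho^*=\bar\rho+O(\epsilon^2)$ of $\Omega(\cdot,0)$. By Step 2, its orbit is a gait converging to $x^*$. By Step 3, the manifold is terrain invariant along it. ∎

*Proof (of Theorem 2).* Lemma 1 provides an impact pair with coefficients $(\lambda,\beta)$, and Lemma 2 applies to it. ∎

Lemma 2 also gives a partial converse to the eigenvector condition.

**Corollary 1.** *Suppose that a gait has $\delta\ne1$ and that $v^-$ is an eigenvector of $A(q^-)$ for a simple eigenvalue. Then there are holonomic constraints that are terrain invariant along gaits arbitrarily close to it, with $\Omega_\rho$ arbitrarily close to $\delta^2$.*

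*Proof.* Extend $v^-$ to a smooth eigenvector field of $A$, and let $\Gamma$ be its integral curve through $q^-$. Then $\Delta$ maps vectors tangent to $\Gamma$ to vectors tangent to $R\Gamma$. By (G2), parameterizing both curves by $\theta$ gives a holonomic impact pair. On $\{h=0\}$ the configuration is fixed, so $\Theta^\pm=L^\pm\mathrm dL^\pm$ and $L^+=\delta L^-$. Thus $\lambda=\delta^2$, and Lemma 2 applies. ∎

### C. Uniqueness

Layered designs usually choose a nominal gait first and a foot placement law afterwards. Terrain invariance removes this second choice.

**Theorem 3.** *Let two regular constraints be terrain invariant along the same nonresonant gait, and let $A(q^-)$ be invertible. Then they have the same Taylor series at $z^-$ and at $z^+$.*

*Proof.* For either constraint, $\Delta_0$ is a local diffeomorphism. Equations (13) hold near $z^-$ with
$$q=\varphi,\quad L^-=L,\quad L^+=L\circ\Delta_0,\quad X^-=\omega,\quad X^+=\Delta_0^*\omega .$$
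In the rest of the proof, $A$ and $C$ are evaluated at $q^-$. Nonresonance gives $\mathbb R^n=\operatorname{im}V\oplus\ker C$. Let $\Pi$ be the projection onto the second summand. Since $X^\pm q=v^\pm$ at $z^-$, each surface has coordinates $(t,r)$ in which
$$q=q^-+tv^-+rv^++w(t,r),\qquad Cw=0,$$
where $w$ vanishes to second order. At the origin, $X^-=\partial_t$ and $X^+=\partial_r$.

Both manifolds contain the final arc of the gait and the preimage under $\Delta$ of its initial arc. Hence the functions $w,L^-,L^+$ of the two constraints agree on two arcs tangent to the coordinate axes.

Suppose that the differences of $w$ and $L^\pm$ vanish to order $j$, and those of $X^\pm$ to order $j-1$. We have just seen that this holds for $j=2$. Let bars denote the homogeneous parts of the differences in these degrees. Then $\bar w$ and $\bar L^\pm$ vanish on both axes. Subtracting the two copies of (13) gives, in degree $j-1$,
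$$C(V\bar X^-+\bar w_t)=0,\qquad V\bar X^++\bar w_r=A(V\bar X^-+\bar w_t).$$

The first equation gives $\bar X^-=0$. The second then gives $\bar w_r=\Pi A\bar w_t$. Since $\bar w(t,0)=0$, comparing powers of $r$ shows that $\bar w=0$, and so $\bar X^+=0$. The last equations of (13) now give $\bar L^-_t=0$ and $\bar L^+_r=0$. As $\bar L^\pm$ vanish on the axes, they are zero.

This advances the induction, so $q$ and $L^\pm$ have the same Taylor series for both constraints. The formulas for $\varphi^\pm$ in the proof of Lemma 1 complete the argument. ∎

### D. Full-Order Stability

We now return to the FOM under the controller (5). Let $(\rho_k,e_k)$ be its state at the $k$th crossing of $\theta=\theta_m$, where $\rho=L^2/2$. The proof adapts the restricted Poincaré map argument of [15].

**Theorem 4.** *Let $\mathcal M$ be terrain invariant along a gait with $|\Omega_\rho(\rho^*,0)|<1$. For every sufficiently large $K$ there are $\bar d,c>0$ and $\kappa\in(0,1)$ with the following property. If $|\rho_0-\rho^*|$, $\|e_0\|$ and $\sup_k|d_k|$ are at most $\bar d$, then the robot takes infinitely many steps, and*

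$$\|e_k\|+|\rho_k-r_k|\le c\,\kappa^k\|e_0\|,\tag{17}$$
$$|r_k-\rho^*|\le\kappa^k|r_0-\rho^*|+c\sup_j|d_j|,\tag{18}$$

*where $r_{k+1}=\Omega(r_k,d_k)$ and $r_0=\rho_0$.*

*Proof.* By transversality and (G3), the full return map $(\mathcal P_1,\mathcal P_2)(\rho,e,d)$ is smooth near $(\rho^*,0,0)$. Terrain invariance gives $\mathcal P_1(\rho,0,d)=\Omega(\rho,d)$ and $\mathcal P_2(\rho,0,d)=0$.

Write (5) as $\dot e=F_Ke$, and let $\Delta_e(z,e)$ be the $e$-component of the reset. Since $\Delta_e(z,0)=0$ near $z^-$,
$$\partial_e\mathcal P_2(\rho^*,0,0)=\exp(F_KT_2)\,\partial_e\Delta_e(z^-,0)\,\exp(F_KT_1),$$
where $T_1,T_2>0$ are the nominal times from the section to impact and from impact to the section. This matrix tends to zero as $K\to\infty$. Fix $K$ so that its norm is below $1/2$.

On a small box around $(\rho^*,0,0)$ there are then $c_1>0$ and $\bar\lambda<1$ with
$$\|\mathcal P_2\|\le\tfrac12\|e\|,\quad |\mathcal P_1-\Omega|\le c_1\|e\|,\quad |\Omega_\rho|\le\bar\lambda,\quad |\Omega_d|\le c_1 .$$
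For small $\bar d$, these bounds keep both sequences in the box by induction. They also give $\|e_k\|\le2^{-k}\|e_0\|$ and
$$|\rho_{k+1}-r_{k+1}|\le\bar\lambda|\rho_k-r_k|+c_1\|e_k\|,\qquad |r_{k+1}-\rho^*|\le\bar\lambda|r_k-\rho^*|+c_1|d_k| .$$
Summing geometric series proves (17) and (18) for any $\kappa\in(\max\{\bar\lambda,\tfrac12\},1)$. ∎

**Remark 1.** The terrain enters only the ROM estimate (18). On $\mathcal M$ the input does not depend on $K$, so an unexpected touchdown causes no high-gain transient. The convergence in Theorem 2 concerns positions and velocities only, so torque and friction limits must be checked again for the new gait.

## IV. Application to Planar Walkers

In this section, we verify nonresonance for the five-link robot considered in [6]. We then give an explicit robot for which Theorem 2 applies and holonomic constraints fail.

### A. Five-Link Biped

The robot has a torso and two legs with knees. All links have positive mass and inertia, and the mass center of each leg link lies on the segment joining its ends.

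**Proposition 1.** *If the mass center of the torso is not at the hip, then $\chi\neq0$ on an open dense subset of $\mathcal S_0$. Every gait with $\delta\neq1$ is then a limit of gaits that lie on terrain-invariant manifolds satisfying the hypothesis of Theorem 4.*

*Proof.* Let $m$ be the total mass, $f=(\ell,h)$, and $J$ the Jacobian of the center of mass relative to the stance foot. The impact conserves angular momentum about the landing foot, so $\sigma^+A=\sigma-m\,f\wedge J$, where $\wedge$ is the clockwise cross product. Therefore
$$\chi(q,v)=-m\,f\wedge\big[(\sigma v)\,J(A-\mathrm{Id})v-(\sigma(A-\mathrm{Id})v)\,Jv\big].$$

Suppose that $\chi\equiv0$. Take any configuration in which the legs coincide and the knees are bent. There $f=0$, and both $f'$ and $J$ have rank two. Since $f$ takes every direction arbitrarily nearby, the bracket vanishes at this configuration for all $v$.

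Some row of $J$ is not proportional to $\sigma$. Unique factorization of quadratic forms then shows that $\sigma(A-\mathrm{Id})$ is a multiple of $\sigma$. Rigid rotation leaves the swing foot at rest and has nonzero momentum, so the multiple is zero. It follows that

$$J(A-\mathrm{Id})=0.\tag{19}$$

To contradict (19), let $w$ be the hip velocity, and let $\phi_1,\phi_2,\phi_3$ collect the absolute link angles of the stance leg, swing leg and torso. The unpinned kinetic energy is
$$\tfrac12m|w|^2+\sum_{i=1}^3\big(w^\top S_i\dot\phi_i+\tfrac12\dot\phi_i^\top M_i\dot\phi_i\big),$$
and foot $i$ has velocity $w+P_i\dot\phi_i$. The matrices $S_i,M_i,P_i$ depend only on $\phi_i$. Put
$$T_i=\mathrm{Id}-P_iM_i^{-1}S_i^\top,\qquad G=m\,\mathrm{Id}-\sum_{i=1}^3S_iM_i^{-1}S_i^\top\succ0 .$$

An impulse $\Lambda$ at foot 2 changes the velocity of the hip by $G^{-1}T_2^\top\Lambda$. It changes that of foot 1 by $T_1G^{-1}T_2^\top\Lambda$, and that of the center of mass by $\Lambda/m$. Every $\Lambda$ arises from some $v$, because $f'$ is onto. Thus (19) says that $T_1G^{-1}T_2^\top=\mathrm{Id}/m$, that is, $G=mT_2^\top T_1$.

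This must hold for every torso angle. The right side does not depend on that angle, whereas $G$ does, because the vector $S_3\ne0$ rotates with the torso. Hence $\chi\not\equiv0$.

The function $\chi$ is analytic in $(q_a,v)$. These are local coordinates on $\mathcal S_0$, since $\partial h/\partial\theta=-\ell\neq0$ there. This proves the first claim.

Given a gait with $\delta\ne1$, choose a nearby touchdown state $(q,v)$ with $\chi\neq0$. Deform the path slightly in $C^1$ so that it ends at $q$ in direction $v$ and starts at $Rq$ in direction $RA(q)v$. Equation (3) gives a nearby gait, which is nonresonant because $\chi$ is homogeneous in $v$. Apply Theorem 2 to it with $\lambda=1/2$ and large $\beta$. ∎

The proposition covers every gait, in the sense of Definition 1, that is exponentially stable under a classical holonomic HZD design, since such gaits have $\delta<1$ [3].

### B. Two-Link Biped

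Consider two legs of unit length, each with a point mass at its midpoint. We scale both masses to $4$. Let $\theta_1,\theta_2$ be the stance and swing leg angles from the vertical, and put
$$\phi=\theta_1-\theta_2,\qquad \theta=\tfrac12(3\theta_1-\theta_2),\qquad \gamma=\cos\phi .$$

**Proposition 2.** *Every gait of this robot with $0<\phi<\pi/3$ at touchdown is nonresonant, and no holonomic constraint is terrain invariant along it. Such gaits exist for every sufficiently small touchdown angle $\alpha$, with any threshold $0<\ell_0<2\sin(\alpha/2)$.*

*Proof.* The impact is the projection, in the kinetic energy metric, onto the velocities that fix the landing foot. In the coordinates $(\theta_1,\theta_2)$ this gives

$$A=\begin{bmatrix}1&-2\gamma\\-2\gamma&5\end{bmatrix}^{-1}\begin{bmatrix}-1&0\\4\gamma&-1\end{bmatrix},\qquad C=\begin{bmatrix}5-2\gamma&1-2\gamma\\4\gamma-1&-1\end{bmatrix}.$$

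The eigenvalues of $A$ solve $(5-4\gamma^2)\mu^2+(6-8\gamma^2)\mu+1=0$. The discriminant $16(4\gamma^2-1)(\gamma^2-1)$ is negative for $1/2<\gamma<1$, so $v$ and $Av$ are independent for every $v\neq0$. Since $\det C=4(2\gamma+1)(\gamma-1)\ne0$, the gait is nonresonant. Theorem 1 excludes holonomic constraints.

For existence, choose a smooth $f$ on $[-1,1]$ with $f(\pm1)=\pm1$, $f'(\pm1)=0$, $x(f(x)-x)>0$ for $0<|x|<1$, and
$$\mathcal I:=\int_{-1}^1\big(11xf^2+\tfrac23f^3\big)\,\mathrm dx>16 .$$
The last condition is met by adding a large positive bump in $(0,1)$.

Take the path $\theta=\alpha x$, $\phi=\alpha f(x)$. It ends in a rigid rotation, for which $A(1,1)^\top=(1,1)^\top+O(\alpha^2)$. A change of $f$ near $x=-1$, of size $O(\alpha^2)$ in $C^1$ and fixing the end point, therefore matches the end directions. Also,
$$\delta=\frac{4\cos\alpha-2}{6-4\cos\alpha},\qquad 1-\delta^2=4\alpha^2+O(\alpha^4).$$
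The foot position is
$$h=2\sin(\phi-\theta)\sin(\phi/2),\qquad \ell=2\cos(\phi-\theta)\sin(\phi/2),$$
so the path has the touchdown and lift-off required by (G1) and (G3).

With $g$ the gravitational acceleration,
$$\sigma\,\mathrm dq=(6-4\gamma)\,\mathrm d\theta-4(1-\gamma)\,\mathrm d\phi,\qquad \tau=g(6\sin\theta_1-2\sin\theta_2).$$
Hence $\sigma\varphi_0'=2+O(\alpha^2)>0$. Up to terms whose integral is $O(\alpha^6)$,
$$\tau\sigma\,\mathrm dq/g=\mathrm d\big(4\theta^2-\tfrac13\theta^4-\tfrac83\theta\phi^3\big)+\big(11\theta\phi^2+\tfrac23\phi^3\big)\,\mathrm d\theta .$$
The integral in (3) is thus $g\alpha^4\mathcal I+O(\alpha^6)$, and
$$\tfrac12L_0^2=g\alpha^2\big(\tfrac14\mathcal I-4+4x^2\big)+O(\alpha^4).$$
This is positive for small $\alpha$, so the path carries a gait. ∎

## V. Conclusion

For planar bipeds with one degree of underactuation, the impact condition (1) can hold on an open set of states, arbitrarily close to any nonresonant gait. The zero dynamics then form an exact scalar model of walking over small unknown changes of ground height, and they can be made stable. Such manifolds must depend on momentum. When the impact matrix is invertible, their behavior at touchdown is fixed to all orders by the gait they contain. Estimating the range of heights, including torque and friction limits, and treating three-dimensional robots remain open.

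## References

[1] X. Xiong and A. D. Ames, "3-D underactuated bipedal walking via H-LIP based gait synthesis and stepping stabilization," *IEEE Trans. Robotics*, 2022.

[2] Y. Gong and J. W. Grizzle, "Zero dynamics, pendulum models, and angular momentum in feedback control of bipedal locomotion," arXiv:2105.08170.

[3] E. R. Westervelt, J. W. Grizzle, and D. E. Koditschek, "Hybrid zero dynamics of planar biped walkers," *IEEE Trans. Automatic Control*, 2003.

[4] E. R. Westervelt, J. W. Grizzle, C. Chevallereau, J. H. Choi, and B. Morris, *Feedback Control of Dynamic Bipedal Robot Locomotion*. CRC Press, 2007.

[5] N. Csomay-Shanklin et al., "Robust agility via learned zero dynamics policies," in *Proc. IROS*, 2024.

[6] S. A. Esteban, M. H. Cohen, A. B. Ghansah, and A. D. Ames, "A layered control perspective on legged locomotion: Embedding reduced order models via hybrid zero dynamics," arXiv:2509.00294.

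[7] B. Morris and J. W. Grizzle, "Hybrid invariant manifolds in systems with impulse effects with application to periodic locomotion in bipedal robots," *IEEE Trans. Automatic Control*, 2009.

[8] I. R. Manchester and J. Umenberger, "Real-time planning with primitives for dynamic walking over uneven terrain," arXiv:1310.7062.

[9] W. Yang and M. Posa, "Impact-invariant control: Maximizing control authority during impacts," preprint, 2023.

[10] M. Tucker and A. D. Ames, "An input-to-state stability perspective on robust locomotion," *IEEE Control Systems Letters*, 2023.

[11] B. Griffin and J. W. Grizzle, "Nonholonomic virtual constraints for dynamic walking," in *Proc. CDC*, 2015.

[12] J. C. Horn, A. Mohammadi, K. Akbari Hamed, and R. D. Gregg, "Hybrid zero dynamics of bipedal robots under nonholonomic virtual constraints," *IEEE Control Systems Letters*, 2019.

[13] J. C. Horn, A. Mohammadi, K. Akbari Hamed, and R. D. Gregg, "Nonholonomic virtual constraint design for variable-incline bipedal robotic walking," *IEEE Robotics and Automation Letters*, 2020.

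[14] R. Courant and D. Hilbert, *Methods of Mathematical Physics*, vol. II. Interscience, 1962.

[15] B. Morris and J. W. Grizzle, "A restricted Poincaré map for determining exponentially stable periodic orbits in systems with impulse effects: Application to bipedal robots," in *Proc. CDC*, 2005.
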